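# Can Flow Divergence Be Matched Without Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional flow matching (CFM) loss is convex in the vector field and is minimized by the marginal field. Flow and divergence matching (FDM) adds a conditional divergence term in order to control total variation (TV). We ask whether a conditional loss can control the divergence and keep both properties of CFM. FDM does not: for smooth data on the optimal transport path, it learns twice the score at low noise, however small the weight of the added term. No unbiased quadratic loss controls TV, even if it is nonlocal or uses higher derivatives. In dimension at least two, the only smooth convex unbiased losses built from the field and its divergence are weighted CFM losses, unless the data are bounded. For data in a ball, convexity limits the relative weight of the divergence error to the reciprocal of a logarithm of the radius. We find the sharp constant and give an explicit convex unbiased loss whose excess risk bounds TV with no smoothness constants.

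## 1. Introduction

Flow matching fits a vector field $v_t$ to the field $u_t$ that generates a probability path $p_t$ from noise to data. Since $u_t$ is unknown, one draws a data point $y$ and a sample $x\sim p_t(\cdot|y)$, and minimizes
$$\mathcal L_{\rm CFM}=\mathbb E\,|v_t(x)-u_t(x|y)|^2 .$$
This loss is *convex* in $v$. It is also *unbiased*: its minimizer is $u$ for every data law (Lipman et al., 2023).

An accurate field need not generate an accurate density $\hat p_t$. Huang et al. (2025) proved that, when $\hat p_0=p_0$,
$$\mathrm{TV}(p_t,\hat p_t)\le\tfrac12\mathcal L_{\rm DM},\qquad \mathcal L_{\rm DM}=\mathbb E_{t,p_t}\big|\nabla\!\cdot(u_t-v_t)+(u_t-v_t)\cdot\nabla\log p_t\big|. \tag{1}$$
Replacing $u_t$ and $p_t$ by their conditional versions gives a computable convex loss $\mathcal L_{\rm CDM}\ge\mathcal L_{\rm DM}$. They train with $\mathcal L_{\rm FDM}=\lambda_1\mathcal L_{\rm CFM}+\lambda_2\mathcal L_{\rm CDM}$, and they also consider a squared version of $\mathcal L_{\rm CDM}$.

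Conditioning changes the flow matching loss by a constant. For the divergence loss it gives only an upper bound, which may have a different minimizer. This raises our question:

> *Can a conditional loss be convex and unbiased, as CFM is, and still control the divergence?*

### 1.1 Our Contribution

- **What FDM learns.** At low noise, FDM multiplies the score by an explicit factor in $(1,2]$. On the optimal transport (OT) path the factor is $2$ for all $\lambda_1,\lambda_2>0$ (Theorem 3.1).
- **What is impossible.** An unbiased quadratic loss cannot detect high-frequency compression, so its excess risk cannot control TV (Theorem 4.1, Corollary 4.2). Smooth convex losses of the field and its divergence obey a logarithmic curvature bound. On $\mathbb R^d$, $d\ge2$, this bound leaves only weighted CFM (Theorem 4.3).
- **What is possible.** For bounded data, we give convex unbiased losses that attain the curvature bound up to an additive constant. For one member of this family, a small excess risk $\mathcal E$ gives TV error $O(\sqrt{\mathcal E})$. A version with one Jacobian–vector product has the same guarantee (Theorem 5.1).

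### 1.2 Some Additional Related Works

Among losses without derivatives, those minimized by conditional means are Bregman losses (Banerjee et al., 2005). Parry et al. (2012) and Ehm and Gneiting (2012) use Euler–Lagrange equations to study proper scoring rules that involve derivatives of a density. We use the same tool. Here the loss also sees the clean sample, and we require convexity in the model.

Meng et al. (2021) learn higher-order scores from posterior moments. Their loss is not convex once the second-order output is tied to the Jacobian of the field. Lu et al. (2022) use stop-gradients, and their KL guarantee needs third-order matching and regularity bounds. OuYang et al. (2026) give an unbiased target for a separate divergence predictor when the exact velocity is known. This does not constrain the divergence of the learned field.

Huang, Li and Huang (2026) show with sinusoidal fields that velocity error alone does not control KL. For fields with uniformly $s$-Hölder divergence, $s\le1$, they obtain the sharp exponent $s/(1+s)$ on the CFM excess risk. Through Pinsker's inequality this gives a TV exponent of at most $1/4$. By changing the loss, we obtain exponent $1/2$ with no Hölder assumption.

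Losses for a mean and a variance are well studied (Fissler and Ziegel, 2019; Frongillo and Kash, 2021). Ours belongs to the known family, and its variance part is a Poisson deviance, which appears in Patton (2011). To our knowledge, the bias of FDM, the impossibility results, and the optimal convex choice are new.

### 1.3 Organization

Section 2 fixes notation and Section 3 analyzes FDM. Section 4 gives the obstructions, and Section 5 gives the new loss. The proofs are in Appendix A.

## 2. Flow Matching and Conditional Losses

Write a Gaussian path as $\alpha_t(Y+\sigma_tZ)$, where $Y\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ are independent. Dividing the state by $\alpha_t$ changes neither TV nor the divergence losses, so we work with $X=Y+\sigma Z$. In statements about a whole flow, $\sigma_t$ is positive and $C^1$ on $[0,1]$, $\dot\sigma_t<0$, and $\hat p_0=p_0$.

We parametrize the field affinely by a denoiser:
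$$v_t(x)=\frac{\dot\sigma_t}{\sigma_t}\big(x-D_t(x)\big).$$
Denoisers are $C^1$ in $x$ with bounded Jacobian, and both $D_t(x)$ and $\nabla D_t(x)$ are continuous in $(t,x)$. No estimate depends on the Jacobian bound.

The conditional field corresponds to $D\equiv y$, and the marginal field to $m(x)=\mathbb E[Y|X=x]$. Differentiating Bayes' formula gives the Tweedie identities
$$\sigma^2\nabla m=\mathrm{Cov}(Y|X=x),\qquad \sigma^4\nabla(\nabla\!\cdot m)=\mathbb E\big[|Y-m|^2(Y-m)\,\big|\,X=x\big]. \tag{2}$$

At each time, the FDM objective is a positive multiple of
$$J_\sigma(D)=\mathbb E|\mathcal R|^q+\frac{\gamma}{\sigma^2}\,\mathbb E|D(X)-Y|^2,\qquad \mathcal R=\frac{(D(X)-Y)\cdot Z}{\sigma}-\nabla\!\cdot D(X). \tag{3}$$
Here $q=1$ for $\mathcal L_{\rm CDM}$, $q=2$ for its squared version, and
$$\gamma=(\lambda_1/\lambda_2)\,\alpha^2\sigma^q|\dot\sigma|^{2-q}.$$
On the OT path, $\gamma\sim(\lambda_1/\lambda_2)\sigma^q$ as $\sigma\to0$. Time-dependent loss weights affect the minimizer only through $\gamma$.

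In general, a *conditional loss* at noise level $\sigma$ is a family of functionals $\ell_y(D)$. Its risk is $\int\ell_y(D)\,\mu(dy)$, and its *excess risk* is the risk of $D$ minus that of $m$.

**Definition 2.1.** A conditional loss is *unbiased on* an open set $\Omega$ if, for every finitely supported $\mu$ on $\Omega$, the risk of $m$ is finite and is at most the risk of $m+w$ for all $w\in C_c^\infty$.

This weak requirement suffices for our impossibility results. The loss in Section 5 is globally minimized by $m$ for every law on the ball.

## 3. Bias Analysis for Conditional Divergence Matching

Let $f_d$ be the $\chi^2_d$ density. Put $k=f_d(d)$ if $q=1$, and $k=1$ if $q=2$.

**Theorem 3.1.** *Let the data have a finite second moment and a density $p$ with $\log p\in C^2$ and $\|\nabla^2\log p\|\le L$. Suppose that, as $\sigma\to0$, we have $\gamma\to\gamma_0<\infty$ and $\gamma\ge\sigma^N$ for some $N$. If $D_\sigma(x)=x+\sigma^2g_\sigma(x)$ satisfies $J_\sigma(D_\sigma)\le\inf J_\sigma+o(\sigma^2)$, then*
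$$g_\sigma\longrightarrow\frac{2k+\gamma_0}{k+\gamma_0}\,\nabla\log p\qquad\text{in probability under }p .$$
*In particular, the limit on the OT path is $2\nabla\log p$.*

The function $g_\sigma$ is the learned score, so the correct factor is $1$. For the squared loss, the bias can also be seen at every noise level and in the generated law.

**Proposition 3.2.** *Let $q=2$ and $\gamma>0$. Then*
$$\mathbb E\mathcal R^2=\sigma^{-2}\,\mathbb E|D(X)-Y|^2+\mathbb E\,\mathrm{tr}\big[(\nabla D(X))^2\big]. \tag{4}$$

1. *If $\mu$ is compactly supported and is not a point mass, then $m$ does not minimize $J_\sigma$ for any $\sigma$.*
2. *If $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, the minimizer is $D(x)=\Sigma\big(\Sigma+\frac{2+\gamma}{1+\gamma}\sigma^2I\big)^{-1}x$. The generated covariance is strictly smaller than that of $p_1$. Letting $\lambda_1/\lambda_2\to0$, and then $\sigma_0\to\infty$ and $\sigma_1\to0$, gives the law $\mathcal N(0,\Sigma/2)$.*

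Thus the squared divergence loss is a denoising loss plus a Jacobian penalty. Alain and Bengio (2014) showed that denoising and a contractive penalty each shift an autoencoder by $\sigma^2\nabla\log p$. This explains the factor $2$ when $q=2$. For $q=1$, our proof uses no such decomposition.

**Remark 3.3.** Huang et al. (2025, Appendix D) also introduce a stop-gradient update for efficiency. By (2), the matrix $\nabla m-(m-Y)Z^\top/\sigma$ has conditional mean zero given $X$, so the expected update vanishes at $m$. The stop-gradient therefore restores the correct fixed point. The results above concern the losses themselves and do not apply to that update.

## 4. Limits of Unbiased Divergence Matching

### 4.1 Quadratic Losses

Call a loss *quadratic* if each $\ell_y$ is a continuous polynomial of degree at most two on the Gaussian Sobolev space $H^n(\mathcal N(y,\sigma^2I);\mathbb R^d)$, for some $n$. This allows derivatives of any fixed order and nonlocal terms. Let $B_y$ be the symmetric bilinear form of the quadratic part, and write $B_y[w]=B_y(w,w)$.

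**Theorem 4.1.** *Let a quadratic loss be unbiased on an open set $\Omega\subset\mathbb R^d$, $d\ge1$. For every $y\in\Omega$, the form $B_y$ is nonnegative. For every unit vector $\theta$ and every frequency $N$,*
$$B_y[\cos(N\theta\cdot x)\,\theta]+B_y[\sin(N\theta\cdot x)\,\theta]=B_y[\theta].$$

A compression wave has divergence of order $N$, yet it costs no more than a constant shift of the same amplitude.

**Corollary 4.2.** *Integrate such losses over time, and assume that $\sup_tB_{t,y}[\theta]<\infty$ for each $y$. For every finitely supported $\mu$ on $\Omega$, there are fields whose excess risk tends to $0$ while $\mathrm{TV}(p_1,\hat p_1)\to1$.*

### 4.2 Convex Losses

Now consider losses with the same ingredients as FDM:
$$\ell_y(D)=\mathbb E\,\Lambda\big(X,\,y,\,D(X),\,\sigma^2\nabla\!\cdot D(X)\big),\qquad X=y+\sigma Z. \tag{5}$$
Let $\Omega=\{|y|<R\}$ with $R\le\infty$, and denote the last two arguments of $\Lambda$ by $(a,V)$. By (2), at $D=m$ they are the mean and the total variance of the posterior $\nu$. Unless $\mu$ is a point mass, they lie in
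$$\mathcal F=\{(a,V):0<V<R^2-|a|^2\}.$$
In the second variation of the risk at $m$, the errors in $a$ and in $V$ have the weights
$$H=\mathbb E_\nu\Lambda_{aa}(x,Y,a,V),\qquad \beta=\mathbb E_\nu\Lambda_{VV}(x,Y,a,V).$$

For a smooth $\vartheta(x,y)$, we call $\vartheta V+a\cdot(\sigma^2\nabla_x\vartheta+(y-x)\vartheta)$ a *null term*. Multiplied by the Gaussian density it is an exact divergence, so compactly supported changes of $D$ do not affect its integral.

**Theorem 4.3.** *Let $d\ge2$. Let $\Lambda$ be smooth on $\mathbb R^d\times\Omega\times\mathcal F$ and convex in $(a,V)$ there. Suppose that (5) is unbiased on $\Omega$.*

1. *If $R<\infty$, then for every $x$ and every finitely supported $\nu$ on $\Omega$ with mean $a$ and total variance $V>0$,*
$$H\succeq 2V\beta\Big(\log\frac{(R-|a|)^2}{V}-1\Big)I. \tag{6}$$
2. *If $R=\infty$, then on $\mathcal F$ we have $\Lambda=\frac12(a-y)^\top W(x)(a-y)$ with $W(x)\succeq0$, up to a null term and a function of $(x,y)$.*

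On unbounded data, the weight of the divergence error must therefore be zero. On bounded data, (6) leaves room for a relative weight of order $1/\log(R^2/V)$.

## 5. Convex Unbiased Divergence Matching

For $K,M>0$ and a scalar or vector $r$, define
$$\Phi_{K,M}(r,V)=|r|^2\Big(2+\log_+\frac{K+M}{K+V}\Big)+V-K\log\Big(1+\frac VK\Big) \tag{7}$$
when $V>-K$, and set $\Phi_{K,M}=+\infty$ otherwise. Here $\log_+=\max(\log,0)$. Suppose that $|Y|\le R$. We use either of the risks
$$
\begin{aligned}
\mathcal L_\sigma(D)&=\sigma^{-2}\,\mathbb E\,\Phi_{K,R^2}\big(D(X)-Y,\ \sigma^2\nabla\!\cdot D(X)\big),&&\text{(8a)}\\
\mathcal L_\sigma(D)&=\sigma^{-2}\,\mathbb E\,\Phi_{K,dR^2}\big(\varepsilon\cdot(D(X)-Y),\ \sigma^2\varepsilon^\top\nabla D(X)\varepsilon\big),&&\text{(8b)}
\end{aligned}
$$
where $\varepsilon$ is an independent uniform sign vector. Version (8b) needs one Jacobian–vector product per sample. Neither version uses simulation or a stop-gradient.

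**Theorem 5.1.** *Let $d\ge1$, and let $\mu$ be any law on $\{|y|\le R\}$.*

1. *The function $\Phi_{K,M}$ is convex. Both risks in (8) are convex in $D$, and their unique minimizer is $m$.*
2. *Take $K=d\sigma_t^2$ in either risk, and let*
$$\mathcal E=\int_0^1\big(\mathcal L_{\sigma_t}(D_t)-\mathcal L_{\sigma_t}(m_t)\big)\frac{|\dot\sigma_t|}{\sigma_t}\,dt .$$
*Then*
$$\mathrm{TV}(p_1,\hat p_1)\le\tfrac12\mathcal L_{\rm DM}\le\tfrac32\sqrt{d\,\log(\sigma_0/\sigma_1)\,\mathcal E}+\tfrac12\mathcal E .$$
3. *For (8a), on $\mathcal F$,*
$$H=2V\beta\Big(1+\frac KV\Big)\Big(\log\frac{K+R^2}{K+V}+2\Big)I .$$

As $K\downarrow0$, the multiplier of $2V\beta$ in part 3 tends to $\log(R^2/V)+2$. Hence the logarithm in (6) and its leading constant are sharp. The additive gap is $3$ at $a=0$, and it is at most $3+\log4$ for $|a|\le R/2$, uniformly in $V$, $R$ and $d$.

## 6. Concluding Remarks

A convex conditional loss can match the divergence without bias, but it cannot be quadratic. Within the smooth class (5) in dimension $d\ge2$, it exists exactly when the ball containing the data has finite radius.

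These are population-level results, and we report no experiments. They do not contradict the inequalities of Huang et al. (2025) or their empirical gains, since a biased penalty can help a finite model. The loss (8a) has a barrier at $\nabla\!\cdot D=-d$, whereas the true denoiser satisfies $\nabla\!\cdot m\ge0$. Theorem 4.3 does not cover $d=1$, nonsmooth integrands, or convex losses that are nonlocal or use the whole Jacobian. We do not know whether one of these can match the divergence on unbounded data.

## Appendix A. Missing Proofs

### A.1 Proof of Theorem 3.1

Let $s=\nabla\log p$, and let $p^\sigma$ be the density of $X$. Put $Q=|Z|^2-d$, $\psi=|\cdot|^q$, and
$$\Delta(Q,\xi)=\psi(Q+\xi)-\psi(Q)-\psi'(Q)\xi\ge0 .$$
If $\sigma|s(x)|\le1$ and $L\sigma^2\le\frac12$, then for $0\le\tau\le\sigma$,
$$|\log p(x-\tau z)-\log p(x)|\le|z|+\tfrac14|z|^2,\qquad |s(x-\tau z)|\le|s(x)|+L\sigma|z|. \tag{9}$$
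These bounds justify the pointwise limits below.

**Step 1: a pointwise form of the risk.** For $D=\mathrm{id}+\sigma^2g$ we have $\mathcal R=Q+\sigma g\cdot Z-\sigma^2\nabla\!\cdot g$. Expand $\psi$ at $Q$, integrate the term linear in $\nabla\!\cdot g$ by parts, and use $\mathbb E[Z|X]=-\sigma\nabla\log p^\sigma(X)$. This gives
$$\sigma^{-2}\big(J_\sigma(D)-J_\sigma(\mathrm{id})\big)=\int I_\sigma\big(x;g(x),\sigma\nabla\!\cdot g(x)\big)\,dx,$$
where, for $(g,\eta)\in\mathbb R^d\times\mathbb R$,
$$
\begin{aligned}
I_\sigma(x;g,\eta)&=\sigma^{-2}\,\mathbb E\big[\Delta(Q,\sigma(g\cdot Z-\eta))\,p(x-\sigma Z)\big]+\gamma p^\sigma(x)|g|^2-g\cdot b_\sigma(x),\\
b_\sigma(x)&=2\gamma\nabla p^\sigma(x)-\mathbb E\Big[\psi'(Q)\Big(Z\,\frac{p(x-\sigma Z)-p(x)}{\sigma}+\nabla p(x-\sigma Z)\Big)\Big].
\end{aligned}
$$
The inserted term $p(x)$ contributes nothing, because $\mathbb E[\psi'(Q)Z]=0$.

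**Step 2: the pointwise limit.** We have $\mathbb E[Q\psi'(Q)]=4dk$. For $q=2$ this follows from $\mathbb EQ^2=2d$. For $q=1$ it follows from $(uf_d(u))'=\frac12(d-u)f_d(u)$. By rotation invariance,
$$b_\sigma\to2\gamma_0\nabla p+\mathbb E[\psi'(Q)(ZZ^\top-I)]\nabla p=(2\gamma_0+4k)\nabla p .$$

The first term of $I_\sigma$ tends to $kp(x)(|g|^2+\eta^2)$. For $q=2$ this holds because $\Delta=\xi^2$. For $q=1$ we have $\Delta=2(|\xi|-|Q|)_+\mathbf 1_{Q\xi<0}$, whose Lebesgue integral in $Q$ is $\xi^2$. Only $|Q|=O(\sigma)$ contributes. Write $Z=\sqrt{d+Q}\,\omega$ with $\omega$ uniform on the sphere, and rescale $Q$ by $\sigma$. The limit is $p(x)f_d(d)\,\mathbb E(\sqrt d\,g\cdot\omega-\eta)^2$, as claimed.

Thus $I_\sigma$ converges pointwise to
$$I_0(x;g,\eta)=p(x)\big[(k+\gamma_0)|g|^2+k\eta^2-2(2k+\gamma_0)\,g\cdot s(x)\big].$$
The functions $I_\sigma(x;\cdot)$ are convex, so the convergence is locally uniform in $(g,\eta)$. The limit is a positive definite quadratic. Hence $i_\sigma(x):=\inf I_\sigma(x;\cdot)\le0$ tends to $i_0(x):=\min I_0(x;\cdot)$, and any $o(1)$-minimizers tend to $\big(\frac{2k+\gamma_0}{k+\gamma_0}s(x),0\big)$.

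**Step 3: $\int i_\sigma\to\int i_0$.** Let $G_\sigma=\{x:\sigma(1+|s(x)|)\le\delta\}$, where $\delta\le1$ is chosen below. Consider
$$\Gamma(g,\eta)=\mathbb E\big[\Delta(Q,g\cdot Z-\eta)\,e^{-|Z|-|Z|^2/4}\big].$$
This function is convex and vanishes at $0$. As in Step 2, it is asymptotic at $0$ to a positive definite quadratic form. Therefore $\Gamma\ge c\min(|g|^2,|g|)$ for some $c>0$.

On $G_\sigma$, (9) gives $|b_\sigma|\le Cp\,(1+|s|)$, with $C$ independent of $\delta$ and of small $\sigma$. Choose $\delta\le c/C$. Then on $G_\sigma$,
$$I_\sigma\ge p\big[c\min(|g|^2,|g|/\sigma)-C(1+|s|)|g|\big]\ge-\frac{C^2}{4c}\,p\,(1+|s|)^2 .$$
Integrating $p(y+\theta)\ge p(y)e^{\theta\cdot s(y)-L|\theta|^2/2}$ over $y$ shows that $s(Y)$ is sub-Gaussian. So the lower bound is integrable, and dominated convergence gives $\int_{G_\sigma}i_\sigma\to\int i_0$.

Off $G_\sigma$, use $i_\sigma\ge-|b_\sigma|^2/(4\gamma p^\sigma)$. We have $b_\sigma/p^\sigma=\mathbb E[\Xi|X=x]$, where
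$$\Xi=2\gamma s(Y)-\psi'(Q)\big(Z/\sigma+s(Y)\big),\qquad\|\Xi\|_{L^4}=O(1/\sigma).$$
Hence $\int_{G_\sigma^c}|i_\sigma|\le C'\gamma^{-1}\sigma^{-2}\,\mathbb P(X\notin G_\sigma)^{1/2}$. Since $|s(X)|\le|s(Y)|+L\sigma|Z|$, this probability decays faster than every power of $\sigma$. As $\gamma\ge\sigma^N$, the integral tends to $0$.

**Step 4: conclusion.** For fixed $g\in C_c^\infty$, (9) and Step 2 give
$$\int I_\sigma(x;g,\sigma\nabla\!\cdot g)\,dx\to\int I_0(x;g,0)\,dx .$$
The infimum of the right side over such $g$ is $\int i_0$, since $s\in L^2(p)$. Near-minimality and Step 3 now give
$$\int\big[I_\sigma(x;g_\sigma,\sigma\nabla\!\cdot g_\sigma)-i_\sigma(x)\big]\,dx\to0 .$$
The integrand is nonnegative, so every sequence $\sigma\to0$ has a subsequence along which it tends to $0$ almost everywhere. By Step 2, $g_\sigma$ converges almost everywhere to the stated limit along that subsequence. This proves convergence in probability. ∎

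### A.2 Proof of Proposition 3.2

The second-order Stein formula (Stein, 1981; Bellec and Zhang, 2021) states that, for Lipschitz $F:\mathbb R^d\to\mathbb R^d$,
$$\mathbb E\big(Z\cdot F(Z)-\nabla\!\cdot F(Z)\big)^2=\mathbb E|F(Z)|^2+\mathbb E\,\mathrm{tr}[(\nabla F(Z))^2].$$
Taking $F(z)=(D(y+\sigma z)-y)/\sigma$ and averaging over $y$ gives (4).

For part 1, put $D(x)=m(x)+\epsilon x$. By (4) and (2), the derivative of $J_\sigma$ at $\epsilon=0$ is $2\mathbb E\,\nabla\!\cdot m=2\sigma^{-2}\mathbb E|Y-m(X)|^2>0$.

For part 2, let $S=\Sigma+\sigma^2I$ and $D(x)=Ax$ with $A$ symmetric. By (4) and Gaussian integration by parts, the first variation in direction $w$ is
$$2\,\mathbb E\big[w(X)\cdot\big((1+\gamma)\sigma^{-2}(A-\Sigma S^{-1})+AS^{-1}\big)X\big].$$
It vanishes for $A=\Sigma(\Sigma+\omega\sigma^2I)^{-1}$, where $\omega=\frac{2+\gamma}{1+\gamma}$. Since (3) is strictly convex, this is the minimizer.

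In an eigendirection of $\Sigma$ with eigenvalue $a$, the flow satisfies $d\log|x|/d\sigma=\omega\sigma/(a+\omega\sigma^2)$. This exceeds the exact rate, which has $\omega=1$. Since $\sigma$ decreases, the flow contracts too much. In the limit $\omega\equiv2$, the final variance is
$$(a+\sigma_0^2)\,\frac{a+2\sigma_1^2}{a+2\sigma_0^2},$$
which tends to $a/2$. ∎

### A.3 Proof of Theorem 4.1

Rescale so that $\sigma=1$. The space $C_c^\infty$ is dense in the Gaussian Sobolev spaces. Unbiasedness for $\delta_y$ therefore gives $\ell_y(D)=\ell_y(y)+B_y[D-y]$ with $B_y\ge0$.

For small real $s$, put
$$y_s=y+s\theta,\qquad \tilde B_s=e^{|y_s|^2/2}B_{y_s},\qquad E_s(x)=e^{s\theta\cdot x}\theta .$$
For $r\ne s$, take $\mu\propto e^{|y_r|^2/2}\delta_{y_r}+\epsilon e^{|y_s|^2/2}\delta_{y_s}$. Then $m=y_r+(s-r)\pi_\epsilon\theta$, where
$$\pi_\epsilon(x)=\frac{\epsilon e^{(s-r)\theta\cdot x}}{1+\epsilon e^{(s-r)\theta\cdot x}} .$$
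Stationarity at $m$ reads
$$\tilde B_r(\pi_\epsilon\theta,w)=\epsilon\,\tilde B_s\big((1-\pi_\epsilon)\theta,w\big),\qquad w\in C_c^\infty .$$
Each derivative of $\pi_\epsilon/\epsilon$ is bounded by a constant times $e^{(s-r)\theta\cdot x}$. So we may divide by $\epsilon$ and let $\epsilon\to0$ in $H^n$, obtaining
$$\tilde B_r(E_{s-r},w)=\tilde B_s(E_0,w).$$
By a cutoff, this also holds for $w=E_t$. Applying it three times and using symmetry,
$$\tilde B_0(E_s,E_t)=\tilde B_s(E_t,E_0)=\tilde B_{s+t}(E_0,E_0)=\tilde B_0(E_{s+t},E_0)$$
for small real $s,t$. The map $s\mapsto E_s$ is entire with values in the complexified $H^n$. Hence the outer equality holds for all complex $s,t$, with $\tilde B_0$ extended bilinearly. Taking $s=iN$ and $t=-iN$ proves the theorem. ∎

### A.4 Proof of Corollary 4.2

Fix $T>0$ and a smooth probability density $\chi$ supported in $(0,1)$. Put $\tau=N^{-3/2}$ and
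$$v_t(x)=u_t(x)+\frac{T}{N\tau}\,\chi\Big(\frac{1-t}{\tau}\Big)\sin(N\theta\cdot x)\,\theta .$$
The excess risk is $\iint B_{t,y}[D_t-m_t]\,\mu(dy)\,dt$. By Theorem 4.1, it is $O(T^2/(N^2\tau))=O(T^2N^{-1/2})$.

On $[1-\tau,1]$, the phase $\xi=N\theta\cdot x$ of a trajectory satisfies
$$\dot\xi=(T/\tau)\chi\sin\xi+N\theta\cdot u_t .$$
Since $u_t$ has linear growth, the integral of $N|u_t|$ over this interval is $O_{\mathbb P}(N^{-1/2})$. Under both $p_{1-\tau}$ and $p_1$, the phase is asymptotically uniform modulo $2\pi$, because its nonconstant Fourier coefficients have modulus at most $e^{-N^2\sigma_1^2/2}$.

By Grönwall's inequality, the phase under $\hat p_1$ converges in law to the image of the uniform law under the time-$T$ flow of $\dot\xi=\sin\xi$. This image concentrates at $\pi$ as $T\to\infty$. Test on small arcs around $\pi$, and let $T$ grow slowly enough with $N$. ∎

### A.5 Proof of Theorem 4.3

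Rescale so that $\sigma=1$; inequality (6) is invariant under this change. Write $r=y-a$, and let $\mathcal P$ be the span of $1,y_1,\dots,y_d,|y|^2$ as functions on $\Omega$. All measures below are finitely supported. Membership in $\mathcal P$ is understood componentwise.

**Step 1: the Euler–Lagrange equation.** Every law $\nu$ on $\Omega$ is the posterior at a given $x$ of some data law. Suppose that $\nu$ has mean and total variance $(a,V)\in\mathcal F$. Put $C=\mathbb E_\nu rr^\top$ and $\kappa=\mathbb E_\nu|r|^2r$. Integrating the first variation by parts and using (2) gives
$$\mathbb E_\nu\big[\Lambda_a-\Lambda_{Vx}-(y-x)\Lambda_V\big]=C\,\mathbb E_\nu\Lambda_{Va}+\kappa\,\mathbb E_\nu\Lambda_{VV}. \tag{10}$$

Each $(a,V)\in\mathcal F$ is realized by a law on two points of the sphere of radius $\sqrt{|a|^2+V}$. Since $\mathcal F$ is open, it is also realized by a law whose support contains any prescribed finite subset of $\Omega$: give that subset a small mass and adjust the rest. We may therefore replace such a $\nu$ in (10) by $\nu+\epsilon\eta$, for any signed measure $\eta$ that annihilates $\mathcal P$. A function lies in $\mathcal P$ exactly when every such $\eta$ annihilates it.

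**Step 2: $\Lambda_{Va}$ and $\Lambda_{VV}$ lie in $\mathcal P$.** The coefficient of $\epsilon^2$ in (10) gives
$$C_\eta\,\eta(\Lambda_{Va})+\kappa_\eta\,\eta(\Lambda_{VV})=0,\qquad C_\eta=\eta(rr^\top),\quad\kappa_\eta=\eta(|r|^2r).$$
By linear independence of polynomials, $(C_\eta,\kappa_\eta)$ ranges over all pairs of a traceless symmetric matrix and a vector.

On the subspace $\{C_\eta=0\}$, the vector $\kappa_\eta$ is generically nonzero, so $\eta(\Lambda_{VV})$ vanishes there. Hence $\eta(\Lambda_{VV})=l(C_\eta)$ for a linear form $l$. On the subspace $\{\kappa_\eta=0\}$, the matrix $C_\eta$ is generically invertible because $d\ge2$, so $\eta(\Lambda_{Va})$ vanishes there. Hence $\eta(\Lambda_{Va})=G\kappa_\eta$ for a matrix $G$.

It follows that $C'G=-l(C')I$ for every traceless symmetric $C'$. These matrices form a space of dimension at least two, so some $C'\neq0$ has $l(C')=0$. Thus $G$ is singular, which forces $l\equiv0$. Taking $C'$ invertible then gives $G=0$.

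**Step 3: the form of the Hessian.** By Step 2, $\Lambda_V$ is independent of $(a,V)$ modulo $\mathcal P$. Subtracting a null term changes neither (10) nor the Hessian in $(a,V)$. So we may assume that $\Lambda_V\in\mathcal P$, that is,
$$\Lambda_V=h+b\cdot r+c\,(|r|^2-V), \tag{11}$$
with $h,b,c$ smooth functions of $(x,a,V)$. Substituting into (10) gives
$$\mathbb E_\nu\Lambda_a=h_x+(a-x)h+Ch_a+h_V\kappa .$$
This holds for every $\nu$ with moments $(a,V)$. By Step 1, there are a matrix $W$ and a vector $n$, smooth in $(x,a,V)$, such that
$$\Lambda_a=h_x+(a-x)h+r(r\cdot h_a)+h_V|r|^2r-Wr+n\,(|r|^2-V). \tag{12}$$

Differentiate (12) in $V$. Since $\Lambda_{aV}\in\mathcal P$ and $d\ge2$, we get $h_{VV}=0$ and $h_{aV}=0$. So $h_V$ depends only on $x$. After subtracting the null term with $\vartheta=h_V(x)|y|^2$, we may assume that $h_V=0$.

Next, (12) gives $\Lambda_{a_ia_j}\equiv r_i(h_{aa}r)_j$ modulo $\mathcal P$. By symmetry, $r_i(h_{aa}r)_j-r_j(h_{aa}r)_i$ lies in $\mathcal P$. It is a harmonic homogeneous quadratic in $r$, so it vanishes. Hence $h_{aa}=\lambda I$, with $\lambda$ independent of $V$.

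Equating the mixed derivatives of (11) and (12) gives
$$n=b-h_a,\qquad \partial_VW_{11}=2c-\partial_{a_1}b_1 .$$
Also $\beta=-c$, by (11). Fix $x$ and $a$, and put $j(V)=\partial_{a_1}n_1$. Differentiating (12) in $a_1$ now yields
$$\Lambda_{a_1a_1}=A(V)+j(V)(|r|^2-V)+\lambda r_1^2+(\text{linear in }r),\qquad A'=-2\beta-j-\lambda, \tag{13}$$
where $A-W_{11}$ does not depend on $V$. In particular, $H_{11}=A(V)+\lambda C_{11}$.

**Step 4: convexity.** At $y=a$, (11) gives $\Lambda_{VV}=\partial_V(V\beta)$. So $V\beta(V)$ is nondecreasing.

Let $\nu$ have total variance $V_0$. If $V_0\ge(R-|a|)^2$, then (6) follows from $H\succeq0$ and $\beta\ge0$. Otherwise take $\rho$ with $V_0<\rho^2<(R-|a|)^2$, and let $V\in[V_0,\rho^2]$. We average the inequality $\Lambda_{a_1a_1}\ge0$ over $\pm r$ in two ways:

- With $|r|^2=V$ and $r_1=0$, we get $A\ge0$.
- With $|r|=\rho$ and $r_1^2=\zeta\in[0,\rho^2]$, we get $A+j(\rho^2-V)+\lambda\zeta\ge0$.

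The second inequality and (13) give
$$\frac{d}{dV}\big[(\rho^2-V)A\big]\le\lambda\zeta-\lambda(\rho^2-V)-2V_0\beta(V_0)\,\frac{\rho^2-V}{V}.$$
Integrate over $[V_0,\rho^2]$ and divide by $\rho^2-V_0$:
$$A(V_0)+\lambda\Big(\zeta-\frac{\rho^2-V_0}{2}\Big)\ge2V_0\beta(V_0)\Big(\frac{\rho^2}{\rho^2-V_0}\log\frac{\rho^2}{V_0}-1\Big).$$
Choose $\zeta=C_{11}+(\rho^2-V_0)/2$, which lies in $[0,\rho^2]$ because $0\le C_{11}\le V_0$. The left side becomes $H_{11}$. The first coordinate direction was arbitrary, so letting $\rho\uparrow R-|a|$ proves (6).

**Step 5: the case $R=\infty$.** Letting $\rho\to\infty$ gives $\beta=0$. Every $y$ lies in the support of some $\nu$ with moments $(a,V)$, so $\Lambda_{VV}\equiv0$. Convexity then gives $\Lambda_{Va}\equiv0$.

After subtracting a null term, we have $\Lambda_V=0$. Then $h$, $b$ and $n$ vanish, and (12) reads $\Lambda_a=W(x,a)(a-y)$. The matrix $\Lambda_{aa}$ is affine in $y$ and positive semidefinite on all of $\mathbb R^d$, so it does not depend on $y$. Hence $\partial_aW=0$ and $W=\Lambda_{aa}\succeq0$. ∎

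### A.6 Proof of Theorem 5.1

**Part 1.** Write $\Phi_{K,M}=f(V)|r|^2+g(V)$, where $g(V)=V-K\log(1+V/K)$ is convex. On $(-K,M)$, the function $1/f$ is increasing and
$$(1/f)''=\frac{2-f}{(K+V)^2f^3}\le0 .$$
On $[M,\infty)$ it is constant. So $1/f$ is positive and concave. The function $(r,z)\mapsto|r|^2/z$ is convex and nonincreasing in $z>0$. Hence $\Phi_{K,M}$ is convex. Its arguments in (8) are affine in $D$, so both risks are convex.

Let $w=D-m$. In (8a), condition on $X$ and put $\tilde w=w$. In (8b), condition on $(X,\varepsilon)$ and put $\tilde w=\varepsilon\cdot w$. Let $V$ and $V^*$ be the second argument of $\Phi$ at $D$ and at $m$.

By (2), $V^*$ is the conditional total variance of $Y$ in (8a) and of $\varepsilon\cdot Y$ in (8b). So $0\le V^*\le M$, and the conditional mean of $|r|^2$ is $|\tilde w|^2+V^*$.

We may assume that $V>-K$ almost surely, since otherwise the risk is infinite. Put $A=K+V^*$ and $B=K+V$. Then $f(V)\ge2$ and $f(V)-f(V^*)\ge\log(A/B)$. The conditional excess of $\Phi$ is therefore at least
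$$2|\tilde w|^2+A\log\frac AB+B-A\ \ge\ 2|\tilde w|^2+(\sqrt A-\sqrt B)^2, \tag{14}$$
where we used $\log(A/B)\ge2(1-\sqrt{B/A})$. Since $\mathbb E|\tilde w|^2=\mathbb E|w|^2$, the unique minimizer is $m$.

**Part 2.** Fix $t$, and let $\mathcal E_t$ be the excess risk at that time. Put
$$e_1=2\sigma^{-2}\,\mathbb E|w|^2,\qquad e_2=\sigma^{-2}\,\mathbb E(\sqrt A-\sqrt B)^2 .$$
By (14), $e_1+e_2\le\mathcal E_t$. In both versions,
$$\mathbb E[B-A\,|\,X]=\sigma^2\nabla\!\cdot w,\qquad \mathbb EA=d\sigma^2+\mathbb E|Y-m(X)|^2\le2d\sigma^2 .$$
From $|B-A|\le2\sqrt A\,|\sqrt B-\sqrt A|+(\sqrt B-\sqrt A)^2$ and the Cauchy–Schwarz inequality,
$$\mathbb E|\nabla\!\cdot w|\le\sqrt{8de_2}+e_2 .$$
Also $\nabla\log p_t(X)=-\mathbb E[Z|X]/\sigma$, so $\mathbb E|w\cdot\nabla\log p_t|\le\sqrt{de_1/2}$. Since $8+\frac12<9$,
$$\mathbb E\big|\nabla\!\cdot w+w\cdot\nabla\log p_t\big|\le3\sqrt{d\,\mathcal E_t}+\mathcal E_t .$$
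Finally, $u_t-v_t=(\dot\sigma_t/\sigma_t)w$. Integrate against $|\dot\sigma_t|\,dt/\sigma_t$, whose total mass is $\log(\sigma_0/\sigma_1)$, and apply the Cauchy–Schwarz inequality and (1).

**Part 3.** On $\mathcal F$ we have $V<R^2=M$. Up to the common factor $\sigma^{-2}$, we get $H=2f(V)I$ and $\beta=Vf''(V)+g''(V)=1/(K+V)$. This is the stated identity. ∎
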